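# Tight Energy Bounds for Neural Automata

Claude

*Autonomous unpublished manuscript*

Keywords: Neural network, finite automaton, energy complexity, lower bound, sparse activity

## Abstract

The energy of a threshold network counts its active neurons. Small recurrent networks are known to simulate finite automata with low energy if they are allowed to run slowly. In this paper, we determine how much energy such simulations need. For $m^{1/3+\varepsilon}\le s\le\sqrt m$, the hardest automata with $m$ states cost $\Theta(m^2\log m/s^4)$ spikes per input bit on networks of $s$ neurons. The lower bound holds on average over random inputs, for arbitrary weights, time overheads, update schedules, and state encodings. When the states are encoded in a fixed codebook of polynomial size, we also prove the tight tradeoff $s^2(\tau+\log e)=\Omega(m\log m)$, where $\tau$ is the time overhead and $e$ is the maximum number of simultaneously active neurons. At size $O(\sqrt m)$, such networks therefore need either logarithmic time or polynomial energy. Both results rest on a counting theorem showing that a sparse computation can use only $O(\tau+\log e)$ bits per weight.

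## 1 Introduction

Spikes are metabolically expensive, and only a small fraction of cortical neurons can be active together (Lennie, 2003). Uchizawa et al. (2006) turned this observation into a complexity measure, the number of firing gates in a threshold circuit. The basic question is how much computational power a network of given size loses when its activity must be sparse.

For recurrent networks, the standard benchmark is the simulation of a deterministic finite automaton with $m$ states. In the worst case, $\Omega((m\log m)^{1/3})$ neurons are necessary (Alon et al., 1991). Size $s=O(\sqrt m)$ is sufficient (Horne & Hush, 1996; Indyk, 1995), and it is optimal for polynomially bounded weights (Indyk, 1995). Šíma (2014) introduced energy into this setting. For any $e$ between $\log s$ and $s$, he achieved size $O(\sqrt m)$ with $O(e)$ simultaneously active neurons and time overhead $\tau=O(s/e)$. He also gave a lower bound $e\ge s^{c/\tau}$ for small $\tau$, and asked for tight bounds and for an average-case analysis.

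In the proof of that lower bound, the states of the automaton are all the $2^{s-1}$ states of the network, so it does not cover $m$ polynomial in $s$. The underlying communication arguments (Uchizawa & Takimoto, 2008; see also Uchizawa & Abe, 2023) give nothing there, since the whole argument of the transition function has only $O(\log s)$ bits. We know of no earlier superconstant energy bound at size $\Theta(\sqrt m)$.

In this paper, we prove that $\Omega(m^2\log m/s^4)$ spikes per input bit are necessary, even on average, and that this is tight for $m^{1/3+\varepsilon}\le s\le\sqrt m$. Thus the energy cost grows as the fourth power of the saving in neurons. We also separate the roles of time and peak energy. For arbitrary simulations, we obtain the tight size-energy tradeoff at constant time overhead. For networks that keep the state in a fixed polynomial codebook, as those of Horne and Hush (1996) and Šíma (2014) do, we obtain the tight tradeoff among all three resources. It shows that doubling the energy is worth only a constant number of time steps.

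The usual step-by-step count of recurrent computations (Koiran & Sontag, 1998) allows $O(\tau\log s)$ bits per weight in our setting and ignores the energy. Sparse threshold maps were studied by Baldi and Vershynin (2021). We prove a bound of $O(\tau+\log e)$ bits, using the parameters of Chow (1961) and a sequential predictor based on the one-inclusion graphs of Haussler et al. (1994). For independent points, a predictor with optimal logarithmic loss was found by Wu and Szpankowski (2026). We use a different one, which exploits sparsity and which we apply to points produced by the network itself. The average-case bound also borrows the idea of cell sampling from data structures (Panigrahy et al., 2010). The matching constructions use known techniques, namely bit extraction (Bartlett et al., 1998) and a decomposition due to Lupanov (1973), and are included to establish tightness.

Section 2 specifies the model, and section 3 states the results and outlines their proofs. Section 4 proves the counting theorem. Section 5 introduces the hard automata, section 6 derives the lower bounds, and section 7 gives the matching constructions. Section 8 concludes with open problems.

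## 2 Neural Automata and Their Energy

We use the model of Šíma (2014). A *network* $N$ of *size* $s$ has units $V=\{1,\dots,s\}$, including an input unit $\mathrm{in}$ and an output unit $\mathrm{out}$, whose indices we regard as fixed. Its state at time $t$ is $\mathbf y^{(t)}\in\{0,1\}^s$, and $|\mathbf y|$ denotes the number of active units in $\mathbf y$. Each unit $j\ne\mathrm{in}$ has a *threshold function*

$$\theta_j(\mathbf y)=1\quad\text{iff}\quad\sum_{i=1}^s w(i,j)y_i\ge h(j).$$

The weights are unbounded, so real and integer weights give the same functions.

The *schedule* is a sequence of sets $\alpha_t\subseteq V\setminus\{\mathrm{in}\}$, independent of the input. At time $t\ge1$, each $j\in\alpha_t$ takes the value $\theta_j(\mathbf y^{(t-1)})$, and the other noninput units keep their values. With *time overhead* $\tau$, the $i$th input bit is clamped on $\mathrm{in}$ at times $\tau(i-1),\dots,\tau i-1$. After the last bit, $\mathrm{in}$ is passive.

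Let $A$ be a deterministic automaton over $\{0,1\}$ with state set $Q$ and transition function $\delta$. The network *simulates* $A$ if, from a fixed initial state and for every input of any length $n$, we have $y_{\mathrm{out}}^{(\tau n)}=1$ exactly when $A$ accepts. Nothing is assumed about how $N$ represents the states of $A$. The *energy* $e$ is the maximum of $|\mathbf y^{(t)}|$ over all inputs and times. The *average number of spikes per input bit* is

$$E=\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t<\tau n}\ \sum_{j\ne\mathrm{in}}y_j^{(t)},$$

where the input is uniform in $\{0,1\}^n$. Thus $E\le\tau e$.

We also use a more structured notion. A *polynomial codebook* is a set $\mathcal C\subseteq\{0,1\}^u$ of at most $m^c$ words, chosen independently of $A$, where $c$ is a constant. The network *implements* $A$ over $\mathcal C$ if there is an injection $\kappa:Q\to\mathcal C$ with the following property. When started with $\kappa(q)$ on its first $u$ noninput units, bit $a$ on $\mathrm{in}$, and all other units passive, it holds $\kappa(\delta(q,a))$ on those $u$ units after $\tau$ steps. The energy of an implementation is measured on these computations.

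Logarithms are binary, and $m$ is always sufficiently large.

## 3 Tight Bounds on the Energy

Our main result determines the number of spikes needed at a given size.

**Theorem 1** *There is an automaton with at most $m$ states such that, for every $s\ge(m\log m)^{1/3}$, every network of size at most $s$ simulating it satisfies*

$$E=\Omega\left(\frac{m^2\log m}{s^4}\right).$$

*Conversely, fix $\varepsilon>0$ and let $m^{1/3+\varepsilon}\le s\le\sqrt m$. Every automaton with $m$ states can be simulated with size $O(s)$, energy $O(m/s^2)$, and time overhead $O(m\log m/s^2)$, and hence with $E=O(m^2\log m/s^4)$.*

The next two theorems treat time and energy separately.

**Theorem 2** *There is an automaton with at most $m$ states, every simulation of which satisfies*

$$s^2\,\tau\log(e\log m)=\Omega(m\log m).$$

*Conversely, for $\log^2m\le e\le m$, every automaton with $m$ states can be simulated with constant time overhead, energy $O(e)$, and size $O(\sqrt{m\log m/\log e})$.*

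**Theorem 3** *For every polynomial codebook, there is an automaton with $m$ states, every implementation of which over that codebook satisfies*

$$s^2(\tau+\log e)=\Omega(m\log m).$$

*Conversely, let $\log^2m\le e\le m$ and $1\le\tau\le\min(e,m^{1/3})$. Every automaton with $m$ states has an implementation over a codebook of $O(m)$ words, which is also a simulation, with time overhead $O(\tau)$, energy $O(e)$, and size $O(\sqrt{m\log m/(\tau+\log e)})$.*

Substituting $s=O(\sqrt m)$ gives the following answer to the questions of Šíma (2014).

**Corollary 1** *For networks of size $O(\sqrt m)$, the following hold in the worst case over automata with $m$ states. Here $\gamma>0$ depends only on the constants in the size and codebook bounds.*

1. *Simulation costs $\Theta(\log m)$ spikes per input bit. Constant energy is possible with $\tau=O(\log m)$ and impossible with $\tau=o(\log m)$.*
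2. *Every simulation has $e\ge m^{\gamma/\tau}/\log m$.*
3. *Every implementation over a fixed polynomial codebook has $\tau\ge\gamma\log m$ or $e\ge m^\gamma$. For every fixed $\varepsilon>0$, energy $O(m^\varepsilon)$ is possible with $\tau=O(1)$, with the constant in the size depending on $\varepsilon$.*

We outline the lower bounds before giving the details. An automaton carries $\Theta(m\log m)$ bits. Theorem 4 below shows that $O(s^2)$ computations of length $R$ and energy $e$, from known starting states, reveal only $O(s^2(R+\log e))$ bits. For theorems 2 and 3, we list a few network states from which short computations identify the automaton.

Theorem 1 needs more, because a network may spread its work over many input bits. We sample long computations, cut them into short pieces, and describe the pieces by theorem 4. From this sample we learn a substitute for each neuron. A typical computation is disturbed by only a few substitutes. Hence we can replace three quarters of the remaining neurons at a time, until all are replaced, while preserving a polynomially small fraction of the computations. The resulting network has a short description. Our automata are chosen so that even this fraction of their behavior nearly identifies them.

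## 4 Counting Sparse Computations

Fix a nonempty set $J\subseteq V$ of *free* units, and put $d=s+1$ and $D=|J|d$. A *task* of length $R\ge1$ consists of a starting state $\mathbf y^{(0)}$, sets $\alpha_1,\dots,\alpha_R\subseteq J$, and arbitrary maps $g_r:\{0,1\}^s\to\{0,1\}^{V\setminus\alpha_r}$.

Threshold functions $\theta=(\theta_j)_{j\in J}$ determine a *run* of the task. In step $r$, each $j\in\alpha_r$ takes the value $\theta_j(\mathbf y^{(r-1)})$, and the other coordinates are given by $g_r(\mathbf y^{(r-1)})$. The maps $g_r$ account for inputs, resting units, and units with known weights. Shorter tasks can be padded with idle steps.

For an integer $e\ge1$, an *$e$-sparse outcome* of a list of tasks is the list of their runs under a common $\theta$, provided that every state in these runs has at most $e$ active units.

**Theorem 4** *Any $n$ tasks of length $R$ have at most $2^{O(D\Lambda)}$ $e$-sparse outcomes, where $\Lambda=R+\log(e+n/D)$.*

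### 4.1 Three Counting Lemmas

We repeatedly use the fact that the number of vectors in $\mathbb N^D$ with sum at most $X$ is

$$\binom{D+X}{D}\le\min\left(2^{D+X},\ (3+3X/D)^D\right).\tag{1}$$

**Lemma 1 (Chow, 1961)** *On a given list $\mathbf z_1,\dots,\mathbf z_u\in\{0,1\}^s$, the values of a threshold function $\varphi$ are determined by its Chow vector $\sum_i\varphi(\mathbf z_i)(\mathbf z_i,1)\in\mathbb N^d$.*

**Proof:** Choose $\mathbf w$ so that $\mathbf w\cdot(\mathbf z,1)$ is positive where $\varphi=1$ and negative elsewhere. If $\psi$ has the same Chow vector, then $\sum_i(\varphi(\mathbf z_i)-\psi(\mathbf z_i))\,\mathbf w\cdot(\mathbf z_i,1)=0$. Every disagreement contributes a positive term, so there is none. □

**Lemma 2** *Any $u$ tasks of length $R$ have at most $2^{R(D+2ue^2)}$ $e$-sparse outcomes.*

**Proof:** Suppose the states before step $r$ are known. The next states are determined by the Chow vectors of the $\theta_j$, each taken over the tasks that update $j$ in this step. Their $D$ entries sum to at most $ue(e+1)\le2ue^2$. Apply (1) in each step. □

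**Lemma 3** *Let $\emptyset\ne F\subseteq\{0,1\}^u$ have VC dimension at most $d$, and let $F_{-i}$ be its projection omitting coordinate $i$. Then $\sum_i\log(|F|/|F_{-i}|)\le2d$.*

**Proof:** The difference $|F|-|F_{-i}|$ counts the pairs in $F$ that differ only in coordinate $i$, so it is at most $|F|/2$. Haussler et al. (1994) proved that $F$ has at most $d|F|$ pairs at Hamming distance one. Now use $-\log(1-x)\le2x$ for $0\le x\le1/2$. □

### 4.2 A Predictor for One Step

We begin the proof of theorem 4. For a sparse outcome, let $k_j$ be the total number of updates in which unit $j\in J$ takes the value 1. Since $\sum_jk_j\le nRe$, there are $2^{O(D\Lambda)}$ possible vectors $(k_j)$ by (1), and we may fix one.

For each outcome with this vector, choose one $\theta$ producing it. Let $\theta$ be uniformly distributed over these choices. It suffices to show that the outcome has entropy $O(D\Lambda)$.

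An *item* is a pair $(i,r)$ with $1\le i\le n$ and $1\le r\le R$. Its *point* is the state of run $i$ before step $r$, and its *history* is run $i$ up to and including step $r$. It *concerns* $j$ if task $i$ has $j\in\alpha_r$.

For lists of items $\mathbf a,\mathbf b$ and a unit $j\in J$, disregard the items that do not concern $j$. Call a threshold function *admissible* if

- it agrees with $\theta_j$ on the points of $\mathbf a$, and
- it equals 1 on at most $k_j$ distinct points of $\mathbf a$ and $\mathbf b$ together.

Let $F_j(\mathbf a,\mathbf b)$ be the set of value vectors of admissible functions on the points of $\mathbf b$. This set is nonempty, because $\theta_j$ is admissible. Its VC dimension is at most $d$, as for all threshold functions of $s$ variables. Define

$$\Phi(\mathbf a,\mathbf b)=\sum_{j\in J}\log|F_j(\mathbf a,\mathbf b)|\ge0.$$

Over distinct points, the Chow vectors of admissible functions, one for each $j$, have total sum at most $(e+1)\sum_jk_j\le2nRe^2$. Lemma 1 and (1) give

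$$\Phi(\emptyset,\mathbf b)=O(D\Lambda).\tag{2}$$

Deleting an item from the second list can only relax admissibility, so the new set $F_j$ contains the projection of the old one. Suppose that $\mathbf b$ has $t$ items and that the items of the extended list $\mathbf bb$ are independent and identically distributed. Lemma 3 and symmetry then give, for fixed $\theta$ and $\mathbf a$,

$$\mathbb E\,\Phi(\mathbf a,\mathbf bb)\le\mathbb E\,\Phi(\mathbf a,\mathbf b)+\frac{2D}{t+1}.\tag{3}$$

Now suppose we know the histories of $\mathbf a$ and $\mathbf b$ and the point of a further item $a$. Independently for each $j$ concerned by $a$, we predict its new value as the last coordinate of a uniformly random vector in $F_j(\mathbf a,\mathbf ba)$. The vectors with the correct last coordinate correspond bijectively to $F_j(\mathbf aa,\mathbf b)$. The true next state therefore receives probability $2^{-\lambda(a)}$, where

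$$\lambda(a)=\Phi(\mathbf a,\mathbf ba)-\Phi(\mathbf aa,\mathbf b)\ge0.\tag{4}$$

### 4.3 Sampling Early Steps More Often

The point of an item is known only after the preceding steps of its run have been described. To make these steps cheap, we sample items with probabilities

$$p(i,r)=\frac{2^{-r}}{n(1-2^{-R})},\qquad\text{so that}\qquad\sum_{r'\ge r}p(i,r')\le2p(i,r).\tag{5}$$

Put $t_0=\lfloor D/e^2\rfloor$ and $t_1=t_0+\lceil2^Rn^2e^2/D\rceil$. Draw items $b_1,\dots,b_{t_1}$ and $a_{t_0+1},\dots,a_{t_1}$ from $p$, independently of each other and of $\theta$. Conditioning on these items does not change the entropy of the outcome.

Write $\mathbf a_t=(a_{t_0+1},\dots,a_t)$, $\mathbf b_t=(b_1,\dots,b_t)$, and $\Phi_t=\mathbb E\,\Phi(\mathbf a_t,\mathbf b_t)$. Let $\lambda_t$ be the function (4) for these lists. We reveal the outcome in three phases.

First, we reveal the histories of $\mathbf b_{t_0}$. By lemma 2, their entropy is at most $3RD$.

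Second, for $t=t_0,\dots,t_1-1$, we reveal the histories of $a_{t+1}$ and $b_{t+1}$. Predict each history step by step, keeping the lists $\mathbf a_t,\mathbf b_t$ fixed. The true history of $(i,r)$ receives probability $2^{-\sum_{r'\le r}\lambda_t(i,r')}$. Entropy is at most the expected logarithmic loss of any prediction. By (5) and $\lambda_t\ge0$, each of the two histories therefore has conditional entropy at most $2\,\mathbb E\lambda_t(a_{t+1})$. Applying (3) to both terms of (4) gives

$$\mathbb E\lambda_t(a_{t+1})\le\Phi_t-\Phi_{t+1}+\frac{4D}{t+1}.$$

The second phase thus contributes at most

$$4\Phi_{t_0}+16D\left(1+\ln\frac{t_1}{t_0+1}\right)=O(D\Lambda),$$

by (2) and the inequality $t_1/(t_0+1)\le1+2^R(ne^2/D)^2$.

Third, we reveal the runs $i$ for which $(i,R)$ does not occur in $\mathbf a_{t_1}$. Their expected number is at most $n\exp(-ne^2/D)\le D/e^2$. By lemma 2, they contribute at most $3RD$. The chain rule for entropy completes the proof of theorem 4. □

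## 5 The Hard Automata

Kassabov (2007) proved that the symmetric groups have expanding generating sets of bounded size. We use the following standard spectral consequence. There are constants $c_0,\eta>0$ such that every $\mathrm{Sym}(M)$ has a subset $\Gamma$ of size at most $c_0$ with

$$\sum_{\sigma\in\Gamma}\|f\circ\sigma-f\|^2\ge\eta\|f\|^2\tag{6}$$

whenever $\mathrm{Sym}(M)$ acts transitively on a set and $f$ is a real function on that set with sum zero. Norms are Euclidean.

Fix an integer $c_1$ with $2^{c_1}\ge c_0+5$, and call the elements of $\Sigma=\{0,1\}^{c_1}$ *letters*. Let $\ell$ be the largest odd integer with $2^{\ell+c_1}\le m$, and put $M=2^\ell=\Theta(m)$. The *main states* are the vectors $q\in\{0,1\}^\ell$, with coordinates indexed modulo $\ell$.

For a permutation $\pi$ of the main states, assign letters to the following permutations, with all surplus letters acting as the identity:

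- the identity and the *flip*, which negates $q_0$;
- the *rotation* $q_i\leftarrow q_{i+1}$ and the *doubling* $q_i\leftarrow q_{2i}$;
- the members of $\Gamma$;
- the permutation $\pi$, whose letter we call *special*.

The automaton $A_\pi$ stores a main state and the part of the current letter read so far, so it has at most $m$ states. It starts in $0^\ell$ and accepts when it is between letters and $q_0=1$. We call $q_0$ its *output* after a letter. Rotations show that distinct main states are inequivalent.

**Lemma 4** *For $1\le k\le\ell$, every main state can be reached from one with $q_0=\dots=q_{k-1}=0$ by exactly $2k$ letters. Every coordinate can be moved to position 0 by $O(\log\ell)$ letters. Neither operation needs the special letter.*

**Proof:** For the first claim, repeat $k$ times a flip or identity followed by a rotation. For the second, suppose that position $j$ holds the original coordinate $aj+b$, initially with $a=1$ and $b=0$. A rotation adds $a$ to $b$, and a doubling doubles $a$. Thus any $b$ can be built from its binary expansion. □

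**Lemma 5** *There are an absolute constant $\rho<1$ and a set $\Pi$ of at least $(M/2)!$ permutations with the following property. Start $A_\pi$ and $A_{\pi'}$, for distinct $\pi,\pi'\in\Pi$, in arbitrary main states. On a uniformly random word of $T$ letters, all their $T$ outputs agree with probability at most $M\rho^T$.*

**Proof:** A permutation agrees in at least $M/2$ places with at most $\binom M{M/2}(M/2)!=M!/(M/2)!$ permutations. A greedy choice gives a set $\Pi$ of the required size whose members pairwise agree in fewer than $M/2$ places.

Let the letters act on pairs $(q,q')$, with the special letter acting as $(\pi,\pi')$. Put $Kf=|\Sigma|^{-1}\sum_af\circ a$, and let $Z$ multiply a function by the indicator of $q_0=q'_0$. The probability in question is an entry of $(KZ)^T\mathbf 1$, and $\|\mathbf 1\|=M$. It suffices to prove $\|Kf\|\le\rho\|f\|$ when $f=Zf$.

Put $\Delta^2=\sum_a\|f\circ a-f\|^2$. Since the identity is a letter,

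$$\|Kf\|^2=\|f\|^2-\frac1{2|\Sigma|^2}\sum_{a,a'}\|f\circ a-f\circ a'\|^2\le\|f\|^2-\frac{\Delta^2}{|\Sigma|^2}.$$

We therefore only need $\|f\|=O(\Delta)$.

Let $\chi$ be the indicator of the diagonal $q=q'$. Write $f=u\chi+v(1-\chi)+g$, where $g$ has sum zero both on and off the diagonal. Applying (6) to these two orbits gives $\|g\|^2\le\Delta^2/\eta$. As $f$ vanishes on $M^2/2$ off-diagonal pairs, we have $\|v(1-\chi)\|^2\le2\|g\|^2$. Hence $f'=f-u\chi$ has norm $O(\Delta)$.

For the special letter $a$, the choice of $\Pi$ gives $\|\chi\circ a-\chi\|^2\ge M=\|\chi\|^2$. Thus $\|u\chi\|\le\Delta+2\|f'\|=O(\Delta)$, as required. □

## 6 The Lower Bounds

In each proof below, $\gamma>0$ is a sufficiently small constant, and the implied constants do not depend on it.

### 6.1 Implementations over a Codebook

We prove the lower bound in theorem 3. Consider the $m^m$ transition functions on $\{0,\dots,m-1\}$ with $\delta(q,0)=q+1\bmod m$. Fix $s,\tau,e$ with $e\le s$ and $s^2(\tau+\log e)\le\gamma m\log m$, and put $L=\lceil4c\rceil$.

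Given an implementation, record its schedule and the code words of the states divisible by $L$. This takes at most $s\tau+(m/4+c)\log m$ bits.

For each $q$, form two tasks. The first reaches $\kappa(q)$ from a recorded word by reading fewer than $L$ zeros. The second additionally reads a 1. An extra step between bits resets the units outside the code. These $2m$ tasks have length $O(\tau)$, and their outcome determines $\delta$.

Take $J=V\setminus\{\mathrm{in}\}$, so that $D\le s^2$. By theorem 4 and $D\log(1+2m/D)=O(m)$, the logarithm of the number of implementable functions is at most

$$(m/4+c)\log m+O\left(s^2(\tau+\log e)+m\right)\le(m/2)\log m.$$

There are only polynomially many triples $(s,\tau,e)$ to consider. Some transition function is therefore implemented with none of them. □

### 6.2 Time and Energy of Arbitrary Simulations

We prove the lower bound in theorem 2. Fix $s,\tau,e$ with $e\le s$ and $s^2\tau\log(e\log m)\le\gamma m\log m$. Then $s<M$ and $k=\lceil\log(4e)\rceil\le\ell$.

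Suppose that such a network simulates $A_\pi$. By lemma 4, every main state is reached from the initial state by exactly $2\ell$ letters. For each main state with $q_0=\dots=q_{k-1}=0$, record the network state after such a word. This takes at most

$$M2^{-k}e\log(s+1)\le(M/4)\log M$$

bits. All these states occur at the same time, so they share the subsequent schedule.

For each main state $q$ and coordinate $i$, form a task that starts in a recorded state, reaches $q$, reads the special letter, and moves coordinate $i$ to position 0. By lemma 4, these $M\ell$ tasks have length $R=O(\tau\log(e\log m))$. Their schedule takes $sR$ bits, and their outcome determines $\pi$.

By theorem 4 and $\log(1+x)\le2\sqrt x$, the logarithm of the number of possible $\pi$ is at most

$$(M/4)\log M+O\left(s^2R+\sqrt{s^2M\ell}\right)\le(M/4)\log M+O(\sqrt\gamma\,m\log m).$$

For small $\gamma$, this is at most $(M/2)\log M$. Summing over the polynomially many triples does not exhaust the $M!$ permutations. □

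### 6.3 Replacing a Network by One with a Short Description

Let $Z$ be a set of points labeled by a threshold function. Consider the shortest $\mathbf w\in\mathbb R^d$ such that $\mathbf w\cdot(\mathbf z,1)\ge1$ on the points labeled 1 and $\mathbf w\cdot(\mathbf z,1)\le-1$ on those labeled 0. Denote its threshold function by $\hat\theta[Z]$. The following is the leave-one-out bound of Vapnik and Chervonenkis (1974), applied to sets of points.

**Lemma 6** *Let $Z_0,\dots,Z_\nu$ be independent, identically distributed sets of points labeled by one threshold function. Then $\hat\theta[Z_1\cup\dots\cup Z_\nu]$ errs somewhere on $Z_0$ with probability at most $d/(\nu+1)$.*

**Proof:** By the optimality conditions and Carathéodory's theorem for cones, the shortest vector for all $\nu+1$ sets is a nonnegative combination of at most $d$ tight constraint vectors. It remains optimal for any subset of the constraints containing these. Thus, for all but at most $d$ indices $i$, omitting $Z_i$ leaves the vector unchanged and causes no error on $Z_i$. The claim follows by symmetry. □

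**Lemma 7** *Let $s,\beta,n,\tau,S$ be positive integers with $\log(s+1)\le\beta\le s/16$, $\beta\le n=O(\beta)$, and $\tau n\le S$. Fix a starting state of the noninput units and a schedule for $\tau n$ steps. There is a family $\mathcal N$ of $2^{O(s^2\sqrt S)}$ networks with the following property. Let $N$ be any network of size $s$ with this start and schedule, and let $G\subseteq\{0,1\}^n$ be a nonempty set of inputs on which*

$$\sum_{t=0}^{\tau n}\left(1+|\mathbf y^{(t)}|\right)\le S.\tag{7}$$

*Then some member of $\mathcal N$ has the same computation as $N$ on at least $2^{-9\beta}|G|$ inputs from $G$.*

**Proof:** We replace the threshold functions of $N$ in stages, writing a description of the substitutes as we proceed. Before stage $k=0,1,\dots$, a set $J_k$ of at most $s4^{-k}$ units retains its original functions. The other functions are determined by the description so far. The modified network has the same computation as $N$ on a set $G_k\subseteq G$. Initially, $J_0=V\setminus\{\mathrm{in}\}$ and $G_0=G$.

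*Choosing the substitutes.* Draw $\nu=\lceil sd/\beta\rceil$ inputs independently and uniformly from $G_k$. For $j\in J_k$, let $Z_j(\mathbf x)$ be the set of states to which $\theta_j$ is applied on input $\mathbf x$, labeled by its values. Let $\hat\theta_j$ be the function learned from the union of these sets over the sample.

Call $j$ *bad* for $\mathbf x$ if $\hat\theta_j$ errs on $Z_j(\mathbf x)$. By lemma 6, we can fix a sample for which the average number of bad units over $\mathbf x\in G_k$ is at most $\beta|J_k|/s$. At least half of the inputs in $G_k$ then have at most

$$f_k=2\beta|J_k|/s\le\min\left(2\beta4^{-k},\ |J_k|/8\right)$$

bad units.

If $f_k<1$, put $J_{k+1}=\emptyset$, making this the last stage. Otherwise, choose $J_{k+1}$ at random among the subsets of $J_k$ of size $\lfloor|J_k|/4\rfloor$. It contains a given set of $u\le f_k$ units with probability

$$\prod_{i=0}^{u-1}\frac{\lfloor|J_k|/4\rfloor-i}{|J_k|-i}\ge8^{-f_k}.$$

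Let $G_{k+1}$ consist of the inputs in $G_k$ whose bad units all belong to $J_{k+1}$. In either case, we can fix $J_{k+1}$ so that $|G_{k+1}|\ge2^{-1-3f_k}|G_k|$. Replace $\theta_j$ by $\hat\theta_j$ for $j\in J_k\setminus J_{k+1}$. This preserves the computations on $G_{k+1}$.

The hypotheses imply $\beta\ge7$, so there are at most $2+\log_4(2\beta)\le\beta$ stages. Also $\sum_k3f_k\le8\beta$. Hence at least $2^{-9\beta}|G|$ inputs survive.

*Describing a stage.* It suffices to specify $J_{k+1}$, using $s$ bits, and the $\nu$ sampled computations, which determine all the $\hat\theta_j$. Put $R=2^k\lceil\sqrt S\rceil$. Since $\beta\le S$, we have $\log R=O(\log S)$.

For each sampled computation, choose a residue modulo $R$ whose time instants contribute at most $S/R$ to (7). Record the input, the residue, and the states at these instants. A state $\mathbf y$ takes at most $\beta(1+|\mathbf y|)$ bits as a terminated list of active units. The total number of bits is at most

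$$\nu\left(n+\lceil\log R\rceil+\beta S/R\right)=O\left(s^2(2^{-k}\sqrt S+\log S)\right).\tag{8}$$

The recorded states cut the sample into at most $\nu S$ pieces of length at most $R$. Each piece is the run of a known task with free units $J_k$. Apply theorem 4 with $e=S$ and $D=|J_k|d\le2s^24^{-k}$. The pieces can be specified with

$$O\left(DR+D\log S+D\log(1+\nu/D)\right)$$

further bits. As $D\log(1+\nu/D)\le2\nu=O(s^2)$, this is also within the bound (8).

Summing over the $O(\log S)$ stages gives $O(s^2\sqrt S)$ bits. Let $\mathcal N$ consist of all networks having such a description. □

### 6.4 The Average Number of Spikes

We now prove the lower bound in theorem 1. Its hypothesis does not restrict the time overhead, so we first bound that in terms of $E$.

**Lemma 8** *Every simulation of $A_\pi$ satisfies $\tau\le|\Sigma|E$.*

**Proof:** Consider a time $t$ during the reading of any letter but the first, and condition on that letter. If two inputs leave all noninput units passive at time $t$, the network gives the same answers on all their common continuations. The two main states after the letter therefore coincide. Letters act as permutations, so the main states before it coincide as well.

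Thus at most one main state before the letter allows all noninput units to be passive at time $t$. That state has probability at most $1-1/|\Sigma|$, since the identity and the flip, as the preceding letter, lead to different states. The expected number of active noninput units at time $t$ is therefore at least $1/|\Sigma|$. □

Lemma 8 settles the case $s>m$, so let $(m\log m)^{1/3}\le s\le m$. We may pad smaller networks with passive units. Put

$$\beta=\lceil\log(m+1)\rceil,\qquad\mu=2^{-9\beta-1},\qquad S=\left\lfloor\frac{\gamma m^2\log^2m}{s^4}\right\rfloor.$$

Let $T\ge\beta$ be the least integer with $M\rho^T\le\mu^2/2$, and put $n=c_1T=\Theta(\log m)$.

Suppose that $N$ has size $s$ and simulates $A_\pi$, where $\pi\in\Pi$. Cut a long random input into blocks of $n$ bits. By the definition of $E$ and lemma 8, the sum in (7), taken over some block, has expectation $O(n(E+\tau))=O(nE)$. Fix a prefix preceding this block for which the same bound holds conditionally. By Markov's inequality, there is a constant $\gamma'>0$ such that

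$$E\le\gamma'm^2\log m/s^4\tag{9}$$

implies (7) for at least half of the $2^n$ possible blocks. In particular, $\tau n\le S$.

Assume (9). Lemma 7 supplies a network that correctly gives the $T$ outputs of $A_\pi$, from some main state, on at least a fraction $\mu$ of the words in $\Sigma^T$. This *predictor* is specified by $\tau$, the starting state, the schedule of the block, and a member of $\mathcal N$. Its description length is

$$O\left(sS+s^2\sqrt S\right)=O(\sqrt\gamma\,m\log m),$$

where we used $s^3\ge m\log m$.

We finish with the argument behind the Johnson bound of coding theory. Suppose that one predictor serves $u$ permutations in $\Pi$, and let $X$ count those for which it is correct on a random word. Then $\mathbb EX\ge u\mu$. Lemma 5 gives

$$u^2\mu^2\le\mathbb EX^2\le u+u^2\mu^2/2,$$

so $u\le2/\mu^2=m^{O(1)}$.

Summing over all $s\le m$, at most $m^{O(1)}2^{O(\sqrt\gamma\,m\log m)}$ permutations in $\Pi$ have a simulation satisfying (9). For small $\gamma$, this is less than $(M/2)!\le|\Pi|$. Any remaining permutation gives the required automaton. □

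## 7 The Matching Implementations

Put $p=\lceil\log m\rceil$ and identify the states with $p$-bit strings, adding dummy states if necessary. The transition table has $2^{p+1}$ *entries*. Each consists of a new state and its acceptance bit. Both networks below keep the current entry in a register and use a periodic schedule. They are simulations as well as implementations over a codebook of $2^{p+1}$ words.

### 7.1 Reading Weights by Spending Time

**Lemma 9** *For integers $1\le B\le m^{1/3}$ and $1\le k\le\min(p,B)$, every automaton with $m$ states has an implementation with size $O(\sqrt{mp/B}+2^k(B+p))$, time overhead $O(B)$, and energy $O((B+p)/k)$.*

**Proof:** Pad each entry to $\lceil(p+1)/k\rceil$ digits of $k$ bits. The register represents each digit by one active unit out of $2^k$.

Group the entries into *pages* of $2^{p_3}$ entries, where $p_3\ge0$ is least such that a page has at least $B$ bits. Cut each page into $h=\Theta((B+p)/B)$ *words* of at most $\lceil B/k\rceil$ digits. Split the $p+1$ address bits into a row $i$, a column $j$, and an offset within the page, of lengths $p_1,p_2,p_3$. Since $h2^{-p_3}=\Theta(p/B)$, we can arrange that

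$$2^{p_1}=\Theta(h2^{p_2})=\Theta(\sqrt{mp/B}).$$

Introduce one *address unit* for each row, column, and offset. Each tests a conjunction of conditions on separate digits and the input bit, which is a threshold function in our representation.

For each digit of a page, introduce a binary tree of units indexed by strings $v$ of length at most $k$. The *trial value* of $v$ is the $k$-bit number $v10\dots0$ if $v$ is internal, and $v$ itself if it is a leaf. Let $X_l$ be the sum of the trial values of the active tree units of word $l$, each multiplied by the place value of its digit.

Let $W_{ijl}<2^{2B}$ be the value of word $l$ in page $(i,j)$. A *memory unit* $(j,l)$ has threshold $2^{2B}$. It receives weight $2^{2B}$ from column $j$, weight $W_{ijl}$ from each row $i$, and total input $-X_l$ from the trees. It fires exactly when its column is selected and $W_{ijl}\ge X_l$ for the selected row. Let $o_l$ be the disjunction of these units over $j$. In the trees of word $l$, unit $v1$ computes $v\wedge o_l$, unit $v0$ computes $v\wedge\neg o_l$, and the root negates its own output.

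The schedule first updates the address units. It then reads all words in parallel, starting with their most significant digits. For each digit, it updates the root. Then, for $t=0,\dots,k-1$, it updates the memory units, the units $o_l$, and finally tree levels $t$ and $t+1$ together. The last update moves the single active unit of the tree to the child chosen by binary search. After $O(B)$ steps, the active leaves spell the page.

Each leaf has a *selector*, computing its conjunction with the offset unit of its entry. The register units and $\mathrm{out}$ are disjunctions of the appropriate selectors. After updating these two layers, we update the leaves once more, which clears them.

The trees and selectors have $O(2^k(B+p))$ units. At any time, there are $O(1)$ active units per digit and per word, and three active address units. This gives the stated bounds. □

### 7.2 Reading Weights by Spending Energy

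**Lemma 10** *For an integer $1\le k\le(\log m)/4$, every automaton with $m$ states has an implementation with size $O(\sqrt{mp/k})$, constant time overhead, and energy $O(2^kp)$.*

**Proof:** We apply the decomposition of Lupanov (1973), as presented by Šíma (2014, lemma 1), to small blocks. Use a binary register, and cut each entry into $h=\lceil(p+1)/(k+1)\rceil$ digits of $k+1$ bits. Split the address into a row $i$, a column $j$, and $u\in\{0,1\}^k$, with $\Theta(\sqrt{mh})$ rows and $\Theta(2^{-k}\sqrt{m/h})$ columns. Again there is a unit for each row and column.

For fixed $i,j$, digit $l$ is a function $g:\{0,1\}^k\to\{0,1\}^{k+1}$ of $u$. We write it as $\varphi_{ijl}\oplus\psi_{ijl}$ with both maps injective. To do so, choose the values $\varphi(u)$ successively, avoiding $\varphi(u')$ and $g(u)\oplus g(u')\oplus\varphi(u')$ for all earlier $u'$. Fewer than $2^{k+1}$ values are forbidden.

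For each $j$, $l$, and $v\in\{0,1\}^{k+1}$, introduce two units enabled by column $j$. Reading $u$ as an integer, they test $u\ge\varphi_{ijl}^{-1}(v)$ and $u\le\varphi_{ijl}^{-1}(v)$. The right-hand side is supplied by the weight from row $i$, and is taken to be $-1$ if $v$ has no preimage. For each $(l,v)$, a unit with threshold 2 sums these tests over all columns. It fires exactly when $\varphi_{ijl}(u)=v$.

Do the same for $\psi$. Disjunctions then give the bits of both values, and two further layers compute their parities and write the register. There are $O(\sqrt{mh})$ units in constantly many layers. Only one column is enabled, so the energy is $O(h2^k+p)$. □

### 7.3 The Choice of Parameters

For theorem 1, use lemma 9 with $B=\lceil mp/s^2\rceil$ and $k=\lfloor\varepsilon\log m\rfloor$. Then $p\le B\le m^{1/3}$ and $2^kB=O(m^{1/3-\varepsilon}\log m)=O(s)$. The energy is $O(B/k)=O(m/s^2)$. For $s=o(\sqrt m)$, the weights are superpolynomial, in agreement with the lower bound of Indyk (1995).

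For theorem 2, use lemma 10 with $k=\lfloor(\log e)/4\rfloor$. The same choice gives theorem 3 when $\tau\le\log e$. When $\tau>\log e$, use lemma 9 with $B=\tau$ and $k=1$. This completes the proofs of theorems 1–3. □

## 8 Conclusions

We have determined the number of spikes per input bit that small threshold networks need to simulate finite automata. It is $\Theta(m^2\log m/s^4)$ for $m^{1/3+\varepsilon}\le s\le\sqrt m$, and random inputs are as costly as the worst ones up to a constant factor. We have also shown that, over a polynomial codebook, time and the logarithm of energy contribute additively to the information that a weight can deliver. At size $O(\sqrt m)$, the necessary energy consequently falls from a power of $m$ to a constant within a constant-factor range of time overheads around $\log m$.

Two questions remain open. The first is whether the additive bound of theorem 3 holds for arbitrary simulations. Theorem 2 has a product in its place, which leaves room for networks that work ahead on many possible continuations of the input. The second is the exact number of spikes for sizes just above $\sqrt m$, where we have not shown theorem 1 to be tight.
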